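\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Convergence Proof for Multi-Carrier, Multi-Rate Utility-Optimal CSMA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Andrews and Zhang gave a CSMA-based scheduling algorithm for networks
with several carriers and several transmission rates. They showed that
its virtual queues converge, and that the limiting utility is within
$O(1/V)$ of optimal, where $V$ is a parameter of the algorithm. Their
proof rests on the differential equation method for stochastic
approximation with controlled Markov noise.

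In this paper we give a short, self-contained proof of almost sure
convergence and of the same utility bound. It uses no differential
equation, Poisson equation, martingale convergence theorem or mixing
time estimate. We keep the two original assumptions, on the step sizes
and on the queue bounds, and spell out the conditions that the model
leaves implicit. The utility is increasing, strictly concave and
differentiable; every link can be served and can be switched off; and
the mean transmission durations stay in a compact positive range and
vary slowly, as does any positive continuous function of the queues. An
example shows that the durations cannot be left unrestricted.
\end{abstract}

\section{Introduction}

Adaptive CSMA (carrier-sense multiple access) lets wireless links share
a channel almost optimally without exchanging messages. Each link keeps
a virtual queue, which rises when the link receives too little service,
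and it contends for the channel more aggressively as the queue grows.
Jiang and Walrand \cite{JW} introduced this scheme, and Liu et al.\
\cite{Liu} proved that it converges for one carrier and one rate.
Motivated by heterogeneous LTE networks, Andrews and Zhang \cite{AZ}
extended the algorithm and its guarantee to many carriers and rates.

The difficulty in such results is that the queues are updated after
frames of fixed length. The schedule does not reach equilibrium within a
frame, so the measured service is a biased estimate of the stationary
throughput, and the bias depends on the past of the queues. The proofs
in \cite{Liu,AZ} interpolate the queues in continuous time and compare
the interpolation with a differential equation, by way of a general
theorem of Borkar \cite{Borkar}. They then interpret that equation as a
subgradient method for a Lagrangian dual.

Our contribution is a direct proof of the main theorem of \cite{AZ},
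under its assumptions $(A1)$ and $(A2)$ and the model conditions
$(M1)$--$(M3)$ stated below. It combines two observations. First, if we
predict the service in a frame from a \emph{fixed} number $k$ of frames
earlier, then the bias is eventually less than any prescribed constant.
This needs only continuity and compactness. Second, a small constant
bias is harmless if we measure the distance to a \emph{small ball}
around the optimum. Outside the ball the inward drift exceeds the bias,
and inside the ball there is nothing to control. Since $k$ is fixed,
looking back costs only a summable error, and one inequality between
expectations yields almost sure convergence.

The sections that follow are arranged in this way.
\begin{itemize}
\item Sections \ref{s:model} and \ref{s:algo} recall the model and the
algorithm.
\item Section \ref{s:analysis} states the theorem and contains the whole
proof.
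\item Section \ref{s:cond} discusses the model conditions. The proof
does not depend on it.
\item Section \ref{s:prev} compares the argument with earlier ones and
credits the ideas that it borrows.
\end{itemize}

\section{Abstract Model}
\label{s:model}

There are finite sets $\cL$ of links, $\cC$ of carriers and $\cR$ of
positive rates. A \emph{schedule} is a vector
$m\in(\cR\cup\{0\})^{\cL}$, where $m_\ell$ is the rate of link $\ell$.
Each carrier $c$ has a nonempty set $\cN_c$ of feasible schedules. Let
$\pi_{c,m}\ge0$ be the fraction of time for which carrier $c$ uses
schedule $m$, and let $\gamma_{\ell,c}\ge0$ be the throughput of link
$\ell$ on carrier $c$. For a utility function $U$, the goal is
\begin{align}
\max\quad & f_1(\gamma)=\sum_{\ell}U\Big(\sum_c\gamma_{\ell,c}\Big)
\label{eq:P1}\\
\text{s.t.}\quad & \gamma_{\ell,c}\le\sum_{m\in\cN_c}m_\ell\,\pi_{c,m}
\quad\forall\ell,c,\nonumber\\
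& \sum_{m\in\cN_c}\pi_{c,m}=1\quad\forall c.\nonumber
\end{align}
We work under the following standard conditions.
\begin{enumerate}
\item[$(M1)$] Switching off a link in a schedule of $\cN_c$ gives a
schedule of $\cN_c$. Every link has a positive rate in some feasible
schedule on some carrier.
\item[$(M2)$] $U$ is increasing, strictly concave and differentiable on
$(0,\infty)$, and $U(0)=\lim_{y\downarrow0}U(y)\in[-\infty,\infty)$.
\end{enumerate}
Throughout, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Euclidean inner
product and norm.

\section{The Scheduling Algorithm}
\label{s:algo}

The algorithm MMUO of \cite{AZ} runs in frames $f=0,1,\dots$ of a common
length $T$. Within a frame it uses a random access routine called
\textsc{RandAcc}. Link $\ell$ tries to start a transmission at rate $r$
on carrier $c$ at the points of a Poisson process of intensity
$\lambda_{\ell,r,c}[f]$. The attempt succeeds if $\ell$ is idle on $c$
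and the resulting schedule is in $\cN_c$. Such a transmission ends at
rate $1/\mu_{\ell,r,c}[f]$. The schedules carry over from one frame to
the next, and all clocks run at the rates of the current frame.

Let $S_\ell[f]$ be the total rate of link $\ell$ on all carriers,
averaged over frame $f$. Fix $V>0$, bounds $q_{\min}\le q_{\max}$ and
deterministic step sizes $b[f]\ge0$, and write
\[
Q=[q_{\min},q_{\max}]^{\cL},\qquad x_\ell(q)=U'^{-1}(q_\ell/V).
\]
The virtual queues and the access parameters obey
\begin{align}
q[f+1]&=\Big[\,q[f]+b[f]\big(x(q[f])-S[f]\big)\Big]_Q,\label{eq:q}\\
\lambda_{\ell,r,c}[f]\,\mu_{\ell,r,c}[f]&=\exp(r\,q_\ell[f]),
\label{eq:prod}
\end{align}
where $[\cdot]_Q$ clips each coordinate to $[q_{\min},q_{\max}]$. For
(\ref{eq:q}) to make sense we need $q_{\min}/V>U'(\infty)$, and we read
$U'^{-1}(y)$ as $0$ if $y\ge U'(0+)$. Then $x_\ell$ is continuous and
nonincreasing in $q_\ell$, and strictly decreasing where it is positive.

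Equation (\ref{eq:prod}) prescribes only a product, and \cite{AZ} does
not say how to split it. Some restriction is necessary
(Section~\ref{s:cond}), and we use the following one.
\begin{enumerate}
\item[$(M3)$] The vector $\mu[f]$ is determined by the history before
frame $f$, and its entries lie in a fixed interval
$[\mu_{\min},\mu_{\max}]\subset(0,\infty)$. Moreover,
$\|\mu[f+1]-\mu[f]\|$ is bounded by a deterministic sequence that tends
to $0$.
\end{enumerate}
When $b[f]\to0$, this allows a constant $\mu$ as in \cite{Liu}, a
constant $\lambda$, and any rule that makes $\mu[f]$ a positive
continuous function of $q[f]$. Continuity of the rates in $q$ is also
what \cite{Liu} verifies in order to apply Borkar's theorem.

\section{Analysis}
\label{s:analysis}

Besides elementary convexity, we use two textbook facts. The law of a
finite irreducible continuous-time Markov chain converges to its
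stationary distribution from every initial state \cite{Norris}. A
sequence of continuous functions on a compact space that decreases
pointwise to $0$ converges uniformly (Dini's theorem \cite{Rudin}).

\subsection{\textsc{RandAcc} with Frozen Parameters}

By (\ref{eq:prod}), all access parameters are determined by the pair
$\theta=(q,\mu)$, which ranges over the compact set
$\Theta=Q\times[\mu_{\min},\mu_{\max}]^{\cL\times\cR\times\cC}$. If
$\theta$ is held fixed, the list $X\in\prod_c\cN_c$ of current schedules
is a Markov chain whose generator $G_\theta$ is continuous in $\theta$.
For $q\in\mathbb{R}^{\cL}$ and $m\in\cN_c$ define
\begin{equation}
\pi^q_{c,m}=\frac{e^{\ip{q}{m}}}{\sum_{n\in\cN_c}e^{\ip{q}{n}}},
\qquad
\gamma^q_{\ell,c}=\sum_{m\in\cN_c}m_\ell\,\pi^q_{c,m},
\label{eq:gibbs}
\end{equation}
and let $s_\ell(q)=\sum_c\gamma^q_{\ell,c}$. The next lemma is classical
\cite{Kelly}.

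\begin{lemma}
\label{l:frozen}
For fixed $\theta$, the chain is irreducible with stationary
distribution $\prod_c\pi^q_c$. Hence the expected vector of total link
rates tends to $s(q)$ from every initial state.
\end{lemma}
\begin{proof}
By $(M1)$, each state can be emptied, and rebuilt, one transmission at a
time. Starting a transmission of $\ell$ at rate $r$ on $c$ multiplies
the proposed stationary probability by $e^{rq_\ell}$. By (\ref{eq:prod})
this is the ratio of the starting rate $\lambda_{\ell,r,c}$ to the
stopping rate $1/\mu_{\ell,r,c}$, so detailed balance holds.
\end{proof}

\subsection{MMUO}

Write $H(\pi)=-\sum_c\sum_{m\in\cN_c}\pi_{c,m}\log\pi_{c,m}$ for the
total entropy, and $h(q)=x(q)-s(q)$ for the drift that the queues would
have in equilibrium. The following is the main theorem of \cite{AZ}.

\begin{theorem}
\label{t:main}
In the model $(M1)$--$(M3)$, assume $(A1)$ and $(A2)$ below. There is a
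vector $q^*$ such that, from any initial condition, MMUO satisfies
\[
\lim_{f\to\infty}q[f]=q^*\quad\text{almost surely}.
\]
With $\gamma^*=\gamma^{q^*}$, the pair $(\gamma^*,\pi^{q^*})$ is the
unique solution of
\begin{equation}
\max\quad f_2(\gamma,\pi)=Vf_1(\gamma)+H(\pi)
\label{eq:P2}
\end{equation}
under the constraints of (\ref{eq:P1}). If $\gamma^\dagger$ is optimal
for (\ref{eq:P1}), then
\begin{equation}
|f_1(\gamma^*)-f_1(\gamma^\dagger)|\le|\cC|\log|\cup_c\cN_c|\,/\,V.
\label{eq:gap}
\end{equation}
\end{theorem}

The two assumptions are those of \cite{AZ}.
\begin{enumerate}
\item[$(A1)$] $\sum_f b[f]=\infty$ and $\sum_f b[f]^2<\infty$.
\item[$(A2)$] Every $p\in\mathbb{R}_+^{\cL}$ with $h(p)=0$ lies in $Q$.
\end{enumerate}

The proof has three steps. We show that the update direction, predicted
from $k$ frames earlier, is close to $h$. We then show that $h$ points
towards the optimum, and finally combine the two facts.

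Only frames $f\ge1$, for which $q[f]\in Q$, play a role. Let $\cF_f$ be
the history up to the start of frame $f$, let $X[f]$ be the state at
that moment, and put
\[
D[f]=x(q[f])-S[f].
\]
There is a constant $K$ with $\|D[f]\|\le K$, so
\begin{equation}
\|q[f+1]-q[f]\|\le Kb[f].
\label{eq:slow}
\end{equation}

\subsubsection*{Step 1. Looking back a fixed number of frames}

\begin{lemma}
\label{l:lag}
For every $\varepsilon>0$ there are integers $k$ and $f_0$ such that,
for all $f\ge f_0$, almost surely
\[
\big\|\E\big[D[f+k]\,\big|\,\cF_f\big]-h(q[f])\big\|\le\varepsilon.
\]
\end{lemma}
\begin{proof}
Let $g_j(\theta,X)$ be the expected value of $x(q)-S[j]$ when the chain
starts frame $0$ in state $X$ and $\theta$ is frozen forever. That is,
if $\rho(X)$ is the vector of total link rates in state $X$, then
\[
g_j(\theta,\cdot)=x(q)-\frac1T\int_{jT}^{(j+1)T}e^{tG_\theta}\rho\,dt.
\]
Each $g_j$ is uniformly continuous in $\theta\in\Theta$, and
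\begin{equation}
g_{j+1}(\theta,\cdot)=e^{TG_\theta}g_j(\theta,\cdot).
\label{eq:semi}
\end{equation}
The continuous functions $\theta\mapsto\max_X\|g_j(\theta,X)-h(q)\|$ are
nonincreasing in $j$, because (\ref{eq:semi}) takes averages. They tend
to $0$ by Lemma~\ref{l:frozen}. By Dini's theorem we can fix $k$ with
$\|g_k(\theta,X)-h(q)\|\le\varepsilon/2$ for all $\theta$ and $X$.

In the actual system the parameters are constant within each frame.
Thus $\E[D[f]\mid\cF_f]=g_0(\theta[f],X[f])$, and by (\ref{eq:semi}),
\[
\E\big[g_j(\theta[f],X[f+1])\,\big|\,\cF_f\big]=g_{j+1}(\theta[f],X[f]).
\]
By (\ref{eq:slow}), $(M3)$ and uniform continuity, replacing $\theta[f]$
by $\theta[f+1]$ on the left changes that side by $o(1)$. Here $o(1)$
denotes a term bounded by a deterministic sequence that tends to $0$ as
$f\to\infty$. Applying this for $j=0,\dots,k-1$ at frames
$f+k-1,\dots,f$, the tower property gives
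\[
\E\big[D[f+k]\,\big|\,\cF_f\big]=g_k(\theta[f],X[f])+o(1).\qedhere
\]
\end{proof}

\subsubsection*{Step 2. The drift points towards the optimum}

\begin{lemma}
\label{l:opt}
There is $q^*\in Q$ such that $(\gamma^{q^*},\pi^{q^*})$ is the unique
solution of (\ref{eq:P2}), and
\begin{equation}
\ip{q-q^*}{h(q)}<0\qquad\text{for all }q\in Q\setminus\{q^*\}.
\label{eq:in}
\end{equation}
\end{lemma}
\begin{proof}
Since $U$ is strictly increasing, the throughput constraints are tight
at an optimum. So (\ref{eq:P2}) amounts to maximizing
\[
\Phi(\pi)=V\sum_\ell U(y_\ell(\pi))+H(\pi),\quad
y(\pi)=\sum_{c,m}\pi_{c,m}\,m,
\]
over a product of simplices. The function $\Phi$ is continuous into
$[-\infty,\infty)$ and strictly concave where finite. By $(M1)$ it is
finite at the uniform point $u$. It therefore has a unique maximizer
$\pi^*$.

No entry of $\pi^*$ is zero. Indeed, on moving to $(1-t)\pi^*+tu$, each
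term of $\Phi$ loses at most $O(t)$ by concavity, whereas the entropy
term of a zero entry would gain order $t\log(1/t)$.

Put $q^*_\ell=VU'(y_\ell(\pi^*))>0$. At an interior maximum the
derivative
\[
\partial\Phi/\partial\pi_{c,m}=\ip{q^*}{m}-\log\pi^*_{c,m}-1
\]
has the same value for all $m\in\cN_c$, which says that
$\pi^*=\pi^{q^*}$. Hence $s(q^*)=y(\pi^*)=x(q^*)$. Thus $h(q^*)=0$, and
$q^*\in Q$ by $(A2)$.

Now let $q\in Q\setminus\{q^*\}$. By (\ref{eq:gibbs}),
$\ip{q-q^*}{m}$ differs from $\log\pi^q_{c,m}-\log\pi^*_{c,m}$ by a
number that depends on $c$ but not on $m$. Therefore
\begin{multline*}
\ip{q-q^*}{s(q)-s(q^*)}\\
=\sum_{c,m}(\pi^q_{c,m}-\pi^*_{c,m})
(\log\pi^q_{c,m}-\log\pi^*_{c,m})\ge0.
\end{multline*}
Also $\ip{q-q^*}{x(q)-x(q^*)}<0$, since each $x_\ell$ is nonincreasing
and is strictly decreasing near $q^*_\ell$. Subtracting gives
(\ref{eq:in}).
\end{proof}

\subsubsection*{Step 3. Approaching a ball}

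\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix $\delta>0$ and let $B$ be the closed ball of radius $\delta$ around
$q^*$. Let $v(q)$ be $q$ minus its nearest point in $B$. The map $v$ is
Lipschitz, $v(q)$ is a nonnegative multiple of $q-q^*$, and
\[
\|v(q)\|=\operatorname{dist}(q,B)=(\|q-q^*\|-\delta)_+.
\]
By (\ref{eq:in}) and the compactness of
$\{q\in Q:\|q-q^*\|\ge\delta\}$, there is $\eta>0$ such that
\[
\ip{v(q)}{h(q)}\le-2\eta\|v(q)\|\qquad\text{for all }q\in Q.
\]
Write $v_f=v(q[f])$, and take $k$ from Lemma~\ref{l:lag} with
$\varepsilon=\eta$. Conditioning on $\cF_{f-k}$ shows that, for all
large $f$,
\[
\E\ip{v_{f-k}}{D[f]}\le-\eta\,\E\|v_{f-k}\|.
\]
Let $a_f=b[f-k]+\dots+b[f]$. Since $k$ is fixed, $\sum_fa_f^2<\infty$.
By (\ref{eq:slow}) we have $\|v_f-v_{f-k}\|=O(a_f)$, with a
deterministic constant, and so
\begin{equation}
\E\ip{v_f}{D[f]}\le-\eta\,\E\|v_f\|+O(a_f).
\label{eq:drift}
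\end{equation}

Clipping does not increase the distance to $q^*\in Q$, so it does not
increase the distance to $B$. As $q[f]-v_f\in B$, (\ref{eq:q}) gives
$\|v_{f+1}\|\le\|v_f+b[f]D[f]\|$. Squaring, and using (\ref{eq:drift})
and $b[f]\le a_f$, we obtain for all large $f$
\[
\E\|v_{f+1}\|^2\le\E\|v_f\|^2-2\eta\,b[f]\,\E\|v_f\|+O(a_f^2).
\]
Summing over $f$ shows that $\sum_fb[f]\|v_f\|$ has finite mean. It is
therefore almost surely finite.

Consider a sample path on which this sum is finite. By (\ref{eq:slow}),
$\|v_f\|$ changes by at most $Kb[f]$ in frame $f$, so
\[
\big|\,\|v_{f+1}\|^2-\|v_f\|^2\big|\le2Kb[f]\|v_f\|+K^2b[f]^2.
\]
The right side is summable, so $\|v_f\|$ converges. The limit is $0$,
because $\sum_fb[f]\|v_f\|<\infty$ while $\sum_fb[f]=\infty$. Thus
$\limsup_f\|q[f]-q^*\|\le\delta$ almost surely. Taking
$\delta=1,\frac12,\frac13,\dots$ proves that $q[f]\to q^*$ almost
surely.

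Lemma~\ref{l:opt} identifies the limit, and it remains to prove
(\ref{eq:gap}). Let $(\gamma^\dagger,\pi^\dagger)$ solve (\ref{eq:P1}).
Since $0\le H\le\sum_c\log|\cN_c|$,
\begin{align*}
Vf_1(\gamma^*)\le Vf_1(\gamma^\dagger)
&\le f_2(\gamma^\dagger,\pi^\dagger)\le f_2(\gamma^*,\pi^{q^*})\\
&\le Vf_1(\gamma^*)+\sum_c\log|\cN_c|,
\end{align*}
and the last sum is at most $|\cC|\log|\cup_c\cN_c|$.
\end{proof}

\section{The Model Conditions}
\label{s:cond}

\paragraph*{The split between $\lambda$ and $\mu$}
Theorem~\ref{t:main} is false if the split is arbitrary. Take one link,
one carrier, $\cR=\{1\}$, $U=\log$, $V=1$ and $Q=[1,2]$. The zero of $h$
satisfies $q^*=1+e^{-q^*}$, so $1<q^*<2$ and $(A2)$ holds. Let
$\lambda[f]=2^{-f}$, and choose $\mu[f]$ to satisfy (\ref{eq:prod}).
With probability $e^{-2T}$, a link that starts idle never attempts to
transmit. On that event $S[f]=0$ for all $f$, and $q[f]\to2$.

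\paragraph*{Transmissions that outlast a frame}
One may prefer to let a transmission keep the mean duration with which
it began. For constant $\mu$ this changes nothing. In general it affects
only Lemma~\ref{l:lag}, whose proof goes through once the means
$\nu\in[\mu_{\min},\mu_{\max}]^{\cL\times\cC}$ of the current
transmissions are added to the state. The state space is still compact,
each $g_j$ is continuous in $(\theta,\nu)$, and $g_{j+1}$ is still the
one-frame average of $g_j$. The initial transmissions end at rate at
least $1/\mu_{\max}$, after which the frozen chain is that of
Lemma~\ref{l:frozen}. Hence for each $\theta$ we again have
$g_j\to h(q)$ uniformly in the state, which is what Dini's theorem
requires.

\paragraph*{Existence of a zero of $h$}
Assumption $(A2)$ does not assert that $h$ has a zero. We obtained one
because $U$ is increasing and every link can be served. Both conditions
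can be dropped if $U'$ has a true inverse on $[q_{\min}/V,q_{\max}/V]$
and a zero $p\in\mathbb{R}^{\cL}_+$ is given. In that case the tangent
to $U$ at $s_\ell(p)$ has slope $p_\ell/V\ge0$, so every feasible pair
satisfies
\begin{multline*}
f_2(\gamma,\pi)\le\sum_\ell\big(VU(s_\ell(p))-p_\ell s_\ell(p)\big)\\
+\sum_{c,m}\pi_{c,m}\big(\ip{p}{m}-\log\pi_{c,m}\big).
\end{multline*}
Equality holds at $(\gamma^p,\pi^p)$, and $\pi^p$ maximizes the last sum
by Gibbs' inequality. So this pair solves (\ref{eq:P2}), and the proofs
of (\ref{eq:in}), convergence and (\ref{eq:gap}) apply with $q^*=p$.

\section{Previous Work}
\label{s:prev}

Earlier work relevant to this paper is of two kinds: analyses of
adaptive CSMA, and general methods for stochastic approximation with
Markov noise.

\paragraph*{Adaptive CSMA}
The algorithm and Theorem~\ref{t:main} are due to Andrews and Zhang
\cite{AZ}, building on \cite{JW,Liu,PYLC}. The entropy-regularized
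problem, its solution by a product-form distribution and the entropy
bound on the utility loss all come from this line of work. For frames of
fixed length, the proofs in \cite{Liu,PYLC,AZ} rely on the theory of
controlled Markov noise \cite{Borkar}. Jiang, Shah, Shin and Walrand
\cite{JSSW} argue directly from mixing time bounds. They obtain exact
convergence with frames of growing length, and approximate optimality
with long fixed frames, so their results concern a different update
schedule. Sanders, Borst and van Leeuwaarden \cite{SBL} use mixing times
for general reversible product-form networks.

\paragraph*{Stochastic approximation}
The other standard treatment of parameter-dependent Markov noise solves
a Poisson equation and controls the regularity of the solution in the
parameter \cite{BMP,KMMW}. We need no such estimate, and only continuity
of the rates and of $U'^{-1}$. Comparison with a frozen chain is
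classical \cite{KY}. Conditioning on an earlier time is the usual device
in finite-time analyses \cite{DAJJ,BRS,SY}; see \cite{CM} for a recent
survey.

The closest argument that we know is that of Alacaoglu and Lyu
\cite{AL}, who use this device to prove almost sure convergence of
projected stochastic gradient methods for nonconvex problems. They take
a lag $k_f$ long enough to make the weighted mixing errors summable,
which is of order $\log f$ under geometric mixing, and they require
$\sum_fk_f\,b[f]\,b[f-k_f]<\infty$. For parameter-dependent chains they
turn to the Poisson equation. In our setting the ball removes the need
for summable mixing errors. The lag can then stay fixed, and $(A1)$
suffices with no rate of mixing and no monotonicity of the step sizes.

Tracking the squared distance to a convex set through its nearest point
is the method of Blackwell's approachability theorem \cite{Blackwell}.
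The passage from $\sum_fb[f]\|v_f\|<\infty$ to $v_f\to0$ is a known fact
about slowly varying sequences \cite{AIS}, which we reproved in Step~3.
Our contribution is the combination of these ideas.

\section{Conclusion}

We have reproved the convergence and utility guarantee of Andrews and
Zhang, under their assumptions $(A1)$ and $(A2)$ and the model
conditions $(M1)$--$(M3)$. The stochastic part of the proof consists of
one compactness lemma and one drift inequality. Apart from the
optimization step, the numbers of carriers and rates play no role in the
argument.

\end{document}
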